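\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sym}{\mathrm{Sym}_d}
\newcommand{\cP}{\mathcal P}
\newcommand{\Fro}{\mathcal P^{\mathrm{Fro}}}
\newcommand{\Fis}{\mathcal P^{\mathrm{Fis}}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{Stability singles out the Fisher projection in low-rank plus diagonal approximation of the Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonnabel, Lambert and Bach approximate large Riccati equations by projecting them, in the Frobenius norm, onto low-rank plus diagonal matrices. We ask whether the projected equation stays close to an exact solution that is itself of this form, and which linear projections guarantee that it does. At nondegenerate factors, exactly one projection keeps an exactly representable steady state stable for all Kalman models with periodic coefficients. It is the orthogonal projection for the Fisher metric. The Frobenius projection coincides with it when the diagonal term is isotropic. For rank $p$ and dimension $d\ge 3p+3$, the Frobenius projection is unstable for some time-invariant model unless the diagonal term leaves the range of the low-rank term invariant. We also give an example where it blows up in finite time. The Fisher projection costs only $O(dp^2)$ more operations when the diagonal term is positive. It keeps the approximation and its inverse bounded on bounded time intervals, as long as the factors exist. If the coefficients are bounded, the process noise is uniformly positive definite, and the exact solution stays close enough to a path in a compact set of nondegenerate factors, its error is at most proportional to that distance, uniformly in time. No other smooth choice of projections has this property.
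\end{abstract}

\section{Introduction}

The error covariance of the Kalman--Bucy filter is a $d\times d$ matrix that solves the Riccati equation
\begin{equation}\label{ric}
\dot P=F(P):=AP+PA^T+Q-PSP,\qquad S=C^TN^{-1}C .
\end{equation}
When $d$ is too large for $P$ to be stored, Bonnabel, Lambert and Bach \cite{BLB} propose to replace it with $Y=URU^T+\psi$, where the first term has rank $p\ll d$ and $\psi$ is diagonal. This is the factor analysis (FA) form. Its variant with $\psi=sI$ is the probabilistic principal component analysis (PPCA) form. As in dynamical low-rank approximation \cite{KL}, the factors evolve according to
\begin{equation}\label{proj}
\dot Y=\cP\bigl(F(Y)\bigr),
\end{equation}
where $\cP$ projects onto the current tangent space. In \cite{BLB} the projection is orthogonal for the Frobenius norm, and it is computed at a cost linear in $d$.

A filter has to run for a long time, and the exact one can do so because \eqref{ric} forgets perturbations. Consider the most favorable case for \eqref{proj}, in which the steady state of \eqref{ric} is exactly of the form $URU^T+\psi$. It is then a steady state of \eqref{proj} as well. \emph{Is it still stable? And which projections guarantee that it is?}

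The tangent space admits a continuum of projections, and one could expect stability to leave some freedom among them. It leaves none. Our results are the following.
\begin{itemize}
\item The projection that is orthogonal for the Fisher metric $\tr(Y^{-1}HY^{-1}H)$ is always stable. Every other linear projection, however close to it, is unstable for some model with periodic coefficients (Proposition~\ref{p:unique}).
\item In the PPCA form, the projection of \cite{BLB} equals the Fisher projection (Proposition~\ref{p:ppca}). In the FA form with $d\ge3p+3$, it does so only when $\psi$ commutes with $UU^T$. Otherwise it is unstable for a time-invariant model, whatever $Q\succ0$ and $S\succeq0$ are prescribed (Proposition~\ref{p:fa}).
\item The FA equations of \cite{BLB} can drive an eigenvalue of $Y$ to $-\infty$ in finite time. With the Fisher projection, neither $Y$ nor $Y^{-1}$ can blow up (Propositions~\ref{p:blow} and~\ref{p:bounds}).
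\item For bounded models with uniformly positive definite $Q$, whose solution stays near a path in a compact set of nondegenerate factors, the Fisher projection is quasi-optimal uniformly in time. It is the only smooth choice of projections with this property (Proposition~\ref{p:uniform}).
\end{itemize}

The first statement in this list, that the Fisher projection is stable, combines two known ideas. The Riccati flow contracts the Fisher metric, as shown by Bougerol \cite{Boug} in discrete time; see \cite{BS} for continuous time. And in model reduction, projecting orthogonally for an energy that the dynamics dissipates preserves stability, whereas other projections may destroy it \cite{RCM}. Projection in the Fisher metric is also the principle of the projection filter \cite{BHL}, and a Kullback--Leibler projection onto the FA form is used in discrete time in \cite{LRVGA}. To our knowledge, the uniqueness of the stable projection and the other results listed are new. The quasi-optimality bounds of \cite{KL,Lub}, from which we borrow the comparison with a nearest point, use a fixed norm and bounded time intervals.

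The paper is organized as follows. Section~\ref{s:rem} recalls the setting. Section~\ref{s:stab} answers the two questions. Section~\ref{s:impl} shows that the Fisher projection is a small modification of the algorithm of \cite{BLB}. Section~\ref{s:kalman} draws the consequences for Kalman filtering. Two longer proofs are in the appendices.

Earlier stability analyses of reduced Kalman filters deal with purely low-rank covariances. Contraction properties of a low-rank Riccati equation are studied in \cite{BS}. Filters whose subspace follows the Oja flow are analyzed in \cite{TO}, and in \cite{Ohki} for time-varying systems. A reduced filter is derived from a low-rank ansatz on the process in \cite{NT}. The phenomenon studied here comes from the interaction between the low-rank term and an anisotropic diagonal, so it does not arise in those works.

\section{Reminders on low-rank plus diagonal approximation}\label{s:rem}

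Throughout, $d\ge3$ and $1\le p<d$. We write $\Sym$ for the real symmetric matrices, $\norm{\cdot}$ for the Frobenius norm and $\norm{\cdot}_2$ for the spectral norm. For a subspace $T\subset\Sym$, $T^\perp$ is its Frobenius orthogonal complement.

\subsection{Geometry of the FA and PPCA forms}

We treat both forms together. The \emph{factors} are a pair $y=(L,\psi)$, where $L\in\Sym$ has rank $p$ and $\psi$ belongs to a vector space $\cD$. Their sum is written with the corresponding capital letter, $Y=L+\psi$.
\begin{itemize}
\item In the FA form, $\cD$ is the space of diagonal matrices and $L=URU^T$ with $R\succ0$.
\item In the PPCA form, $\cD=\RR I$, $\psi=sI$ and $L=U(R-sI)U^T$.
\end{itemize}
In both cases the columns of $U$ are an orthonormal basis of the range $\cU$ of $L$, and $\Pi=I-UU^T$.

For a subspace $\cV\subset\RR^d$, let $T_0(\cV)$ be the span of the matrices $vx^T+xv^T$ with $v\in\cV$ and $x\in\RR^d$. Then $T_0(\cU)=\{H\in\Sym:\Pi H\Pi=0\}$, and the tangent space at $y$ is
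\[
T_y=T_0(\cU)+\cD .
\]
Since $L\in T_0(\cU)$ and $YDY-\psi D\psi\in T_0(\cU)$, we have
\begin{equation}\label{inT}
Y\in T_y,\qquad D\in T_y,\qquad YDY\in T_y\qquad\text{for all }D\in\cD .
\end{equation}

We call $y$ \emph{nondegenerate} if $\Pi D\Pi\ne0$ for all nonzero $D\in\cD$. This is automatic in the PPCA form. In the FA form it means that the Hadamard square $\Pi^{\circ2}$, which appears in the projection formula of \cite{BLB}, is invertible, because $\norm{\Pi D\Pi}^2=\diag(D)^T\Pi^{\circ2}\diag(D)$. For $p=1$ it holds as soon as the vector $u$ spanning $\cU$ has three nonzero entries, since $u_ix_j+u_jx_i=0$ for all $i\ne j$ then forces $x=0$.

The nondegenerate factors form a smooth manifold $\cM$, on which $y\mapsto Y$ is an immersion. We let $\cM^+$ be the open subset where $Y\succ0$. We do not impose $\psi\succ0$, since the equations need not preserve it.

\subsection{Projected Riccati equations}

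A \emph{model} is a triple $(A,Q,S)$ of continuous functions of time with $Q\succ0$ and $S\succeq0$. We omit the time argument of $F$. A \emph{field of projections} assigns smoothly to each $y$ a linear projection $\cP_y$ of $\Sym$ onto $T_y$, not necessarily orthogonal. Equation \eqref{proj} is then an ordinary differential equation for the factors. The Frobenius orthogonal projection $\Fro$ gives the FA-Riccati and PPCA-Riccati equations of \cite{BLB}.

We call $Y\succ0$ a \emph{steady state} if $F(Y)=0$ at all times. If $Y$ has factors $y\in\cM^+$, these are an equilibrium of \eqref{proj}. The derivative of the projection is then multiplied by $F(Y)=0$, so the linearized equation is
\begin{equation}\label{lin}
\dot H=\cP\bigl(BH+HB^T\bigr),\qquad H\in T,\qquad B=A-YS,
\end{equation}
with $T=T_y$ and $\cP=\cP_y$.

\subsection{Contraction in the Fisher metric}

Up to a factor $1/2$, the Fisher metric of centered Gaussian distributions at $Y\succ0$ is
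\[
\langle H,H'\rangle_Y=\tr(Y^{-1}HY^{-1}H'),
\]
with norm $\norm{\cdot}_Y$. We write $\Fis$ for the projection onto $T$ that is orthogonal for it. Its kernel is $YT^\perp Y$. The map $H\mapsto YHY$ is invertible and Frobenius self-adjoint, so
\begin{equation}\label{same}
\Fro=\Fis\iff YT^\perp Y=T^\perp\iff YTY\subset T .
\end{equation}

We need the contraction property in the following form.

\begin{lem}[after \cite{Boug,BS}]\label{l:contr}
Let $P\succ0$ solve \eqref{ric}, and let $B=A-PS$ and $\gamma=\lambda_{\min}\bigl(P^{-1}(Q+PSP)\bigr)>0$. Every differentiable curve $H(t)\in\Sym$ satisfies
\[
\frac12\frac{d}{dt}\norm{H}_P^2\le-\gamma\norm{H}_P^2+\langle H,\dot H-BH-HB^T\rangle_P .
\]
\end{lem}

\begin{proof}
The left side equals $\langle H,\dot H\rangle_P-\tr(P^{-1}\dot PP^{-1}HP^{-1}H)$. Substitute $\dot P=BP+PB^T+(Q+PSP)$. The first two terms contribute $\langle H,BH+HB^T\rangle_P$ to the trace, and the last one contributes at least $\gamma\norm{H}_P^2$.
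\end{proof}

The derivative of $F$ at $P$ is $F'(P)H=BH+HB^T$. Hence the Riccati flow shortens curves, and the Fisher distance between two positive definite solutions is nonincreasing.

\section{Stability of the projected equation}\label{s:stab}

\subsection{Uniqueness of the stable projection}

Our main result uses only two properties of the tangent space. It therefore applies equally when $\psi$ is, for instance, block diagonal or banded.

\begin{prop}\label{p:unique}
Let $Y\succ0$, and let $T\subset\Sym$ be a subspace that contains $Y$ and $T_0(\RR u)$ for some vector $u\ne0$. Let $\cP$ be a linear projection of $\Sym$ onto $T$.
\begin{enumerate}
\item[(a)] If $\cP=\Fis$, then for every model with steady state $Y$ the solutions of \eqref{lin} satisfy
\[
\norm{H(t)}_Y\le e^{-\int_0^t\gamma}\,\norm{H(0)}_Y,\qquad \gamma=\lambda_{\min}\bigl(Y^{-1}(Q+YSY)\bigr).
\]
\item[(b)] If $\cP\ne\Fis$, then for every constant $S\succeq0$ there are continuous $A(t)$ and $Q(t)\succ0$, with a common period, such that $Y$ is a steady state and \eqref{lin} has an exponentially growing solution.
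\end{enumerate}
\end{prop}

For part (b), we show that a projection that is never unstable must conserve a quadratic energy when $B$ is skew-symmetric. The next lemma identifies that energy. It is an analogue, for these subspaces, of Bre\v{s}ar's description of commuting maps on prime rings \cite{Bresar}.

\begin{lem}\label{l:comm}
Let $T\subset\Sym$ contain $T_0(\RR u)$ for some $u\ne0$. Let $\Theta:T\to\Sym$ be a linear map such that $\Theta(H)$ commutes with $H$ for every $H\in T$. Then there is $c\in\RR$ such that $\Theta(H)-cH\in\RR I$ for every $H\in T$.
\end{lem}

\begin{proof}
Normalize $u$ and complete it to an orthonormal basis. Subtracting $(u^T\Theta(H)u)I$ from $\Theta(H)$ changes neither the hypothesis nor the conclusion. So for $x\in\RR^{d-1}$ we may write
\[
H_x=\begin{pmatrix}0&x^T\\x&0\end{pmatrix}\in T,\qquad
\Theta(H_x)=\begin{pmatrix}0&b(x)^T\\b(x)&M(x)\end{pmatrix},\qquad
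\Theta(H_x)H_x=\begin{pmatrix}b(x)^Tx&0\\M(x)x&b(x)x^T\end{pmatrix},
\]
with $b$ and $M$ linear. The last matrix is symmetric by hypothesis. Hence $b(x)$ is parallel to $x$ for all $x$, so $b(x)=cx$ for a constant $c$. Moreover $M(x)x=0$.

The trilinear form $m(x,y,z)=z^TM(x)y$ is thus antisymmetric in $(x,y)$ and symmetric in $(y,z)$. It vanishes, because
\[
m(x,y,z)=-m(y,z,x)=m(z,x,y)=-m(x,y,z).
\]
Therefore $\Theta(H_x)=cH_x$.

Polarizing the hypothesis gives $[\Theta(H),H_x]=[H,\Theta(H_x)]$ for all $H\in T$. So $\Theta(H)-cH$ commutes with every $H_x$. For a unit vector $x$, the vector $(1,x)$ spans the eigenspace of $H_x$ for the eigenvalue $1$. It is therefore an eigenvector of $\Theta(H)-cH$. As $d\ge3$, these vectors form a connected set, so they share one eigenvalue. They span $\RR^d$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:unique}]
For (a), apply Lemma~\ref{l:contr} with $P=Y$. The matrix $\dot H-BH-HB^T$ lies in the kernel of $\Fis$, so the last term is zero.

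We turn to (b). The change of state $x\mapsto Y^{-1/2}x$ maps models to models. It preserves the Fisher metric and the hypotheses on $T$. We may therefore assume $Y=I$, so that $\Fis=\Fro$.

For a matrix $B$, define $\mathcal L_B:T\to T$ by $\mathcal L_BH=\cP(BH+HB^T)$. Let $\mathcal S$ be the semigroup generated by the operators $e^{t\mathcal L_B}$ with $t\ge0$ and $B+B^T\preceq0$. In Steps 1 to 3 we suppose that every element of $\mathcal S$ has spectral radius at most $1$, and we deduce that $\cP=\Fis$.

\emph{Step 1: $\mathcal S$ acts irreducibly on the complexification $T_{\mathbb C}$.} Let $T_1\ne0$ be an invariant complex subspace. It is invariant under $\mathcal L_B$ whenever $B+B^T\preceq0$, and hence, by linearity, for every complex matrix $B$. Taking $B=xz^T$ and $v=Hz$ gives
\begin{equation}\label{range}
H\in T_1,\quad v\in\operatorname{range}(H)\quad\Longrightarrow\quad\cP(xv^T+vx^T)\in T_1\quad\text{for all }x\in\mathbb C^d .
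\end{equation}
If $x$ and $v$ are nonzero, the range of $xv^T+vx^T$ contains both of them.

Start from a nonzero $v$ in the range of some element of $T_1$. The matrix $uv^T+vu^T$ is fixed by $\cP$, so it belongs to $T_1$ by \eqref{range}. Its range contains $u$, so \eqref{range} gives $xu^T+ux^T\in T_1$ for all $x$. Every vector is now in the range of an element of $T_1$. A third use of \eqref{range} shows that $T_1$ contains the whole image of $\cP$. Thus $T_1=T_{\mathbb C}$.

\emph{Step 2: $\mathcal S$ is bounded.} This is a classical trace argument. Burnside's theorem states that an irreducible algebra of operators on a complex space of finite dimension at least two contains all operators \cite{RR}. So $\mathcal S$ contains a basis $(g_j)$ of the operators on $T_{\mathbb C}$. For $g\in\mathcal S$ we have $gg_j\in\mathcal S$, and hence $|\tr(gg_j)|\le\dim T$. These traces are a system of linear coordinates for $g$, so $\mathcal S$ is bounded.

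\emph{Step 3: $\cP$ is orthogonal.} The operators $e^{t\mathcal L_\Omega}$, with $\Omega$ skew-symmetric and $t\in\RR$, generate a group contained in $\mathcal S$. Its closure is a compact group. Averaging over it gives an inner product $(\cdot,\cdot)$ on $T$ such that $(H,\mathcal L_\Omega H)=0$ for all $H\in T$ and all skew-symmetric $\Omega$. Define a linear map $\Theta:T\to\Sym$ by
\[
\tr\bigl(\Theta(H)Z\bigr)=(H,\cP Z)\qquad\text{for all }Z\in\Sym .
\]
The choice $Z=\Omega H-H\Omega$ yields $\tr\bigl(\Omega[H,\Theta(H)]\bigr)=0$. The commutator is itself skew-symmetric, so it is zero.

Since $I\in T$, Lemma~\ref{l:comm} shows that $\Theta(T)\subset T$. Also $\tr(\Theta(H)H)=(H,H)$, so $\Theta$ is injective and $\Theta(T)=T$. By definition, every $\Theta(H)$ is Frobenius orthogonal to $\ker\cP$. Hence $\ker\cP=T^\perp$, that is, $\cP=\Fis$.

\emph{Step 4: the model.} Let $\cP\ne\Fis$. By the previous steps, some element of $\mathcal S$ has spectral radius greater than $1$. It is the monodromy operator of $\dot H=\mathcal L_{B(t)}H$ for a periodic, piecewise constant $B(t)$ with $B+B^T\preceq0$.

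Mollify $B$ in time and subtract a small multiple of $I$. The monodromy depends continuously on $B$ in the $L^1$ norm, so its spectral radius remains above $1$. Now $B$ is continuous and $B+B^T\preceq-\delta I$ for some $\delta>0$. Replacing $B(t)$ with $\omega B(\omega t)$ leaves the monodromy unchanged and multiplies $\delta$ by $\omega$. So we may assume $\delta>\norm{S}_2$. Finally set
\[
A=B+S,\qquad Q=-(B+B^T)-S\succ0 .
\]
Then $F(I)=0$ at all times and $A-S=B$, as required.
\end{proof}

\begin{rem}
The low-rank term is what forces uniqueness. Suppose $T$ consists of the diagonal matrices only, and $Y=I$. Let $\cP(Z)$ be the diagonal part of $Z$ plus $Z_{12}e_3e_3^T$. This projection is oblique. Yet \eqref{lin} is triangular with diagonal coefficients $2B_{ii}<0$, so it is stable for every periodic model.
\end{rem}

\subsection{Stability in the PPCA form}

\begin{prop}\label{p:ppca}
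Let $y\in\cM^+$, in either form. If $\psi$ commutes with $UU^T$, then $\Fro=\Fis$ at $y$. In particular, the two projections always agree in the PPCA form.
\end{prop}

\begin{proof}
The hypothesis gives $Y\cU\subset\cU$, so $YT_0(\cU)Y\subset T_0(\cU)$. With \eqref{inT} we obtain $YT_yY\subset T_y$, and \eqref{same} applies.
\end{proof}

All our results on the Fisher projection thus hold for the PPCA-Riccati equations of \cite{BLB} as they stand.

\subsection{Stability in the FA form}

In the FA form the two projections usually differ, and time-varying coefficients are then not needed for instability.

\begin{prop}\label{p:fa}
Let $y\in\cM^+$ be FA factors, and fix constant matrices $Q\succ0$ and $S\succeq0$. The following are equivalent:
\begin{enumerate}
\item[(i)] there is a constant $A$ such that $Y$ is a steady state and \eqref{lin}, with $\cP=\Fro$, has an eigenvalue with positive real part;
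\item[(ii)] $\Fro\ne\Fis$ at $y$.
\end{enumerate}
If $d\ge3p+3$, they are also equivalent to
\begin{enumerate}
\item[(iii)] $\psi$ does not commute with $UU^T$.
\end{enumerate}
\end{prop}

When no entry of $UU^T$ vanishes, (iii) simply says that $\psi$ is not a multiple of the identity. This is the situation for which the FA form is intended.

\begin{proof}
Proposition~\ref{p:unique}(a) shows that (i) implies (ii). Proposition~\ref{p:ppca} shows that (ii) implies (iii).

For the converses, write $T=T_y$, so that $T^\perp=\{Z\in\Sym:ZU=0,\ \diag Z=0\}$. Let $(Z_j)$ be a Frobenius orthonormal basis of $T^\perp$, and set
\[
\Sigma=\sum_jZ_j^2,\qquad \cV=\ker\Sigma=\bigcap_{Z\in T^\perp}\ker Z,\qquad \Omega=\Sigma Y-Y\Sigma .
\]
Then $\cU\subset\cV$ and $T_0(\cV)\subset T$, and $\Omega$ is skew-symmetric.

\emph{(ii) implies (i).} Suppose first that $\Omega=0$. Then $Y\cV\subset\cV$, so $YT_0(\cU)Y\subset T_0(\cV)\subset T$. By \eqref{inT} and \eqref{same}, this contradicts (ii). Hence $\Omega\ne0$.

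For every real $\omega$, the matrix
\[
A=\tfrac12(YSY-Q)Y^{-1}+\omega Y\Omega
\]
makes $Y$ a steady state. Let $(E_i)$ be an orthonormal basis of $T$. The squares of the elements of any orthonormal basis of $\Sym$ add up to $\frac{d+1}2I$. So the trace of the operator in \eqref{lin} is
\[
\sum_i\tr\bigl(E_i(BE_i+E_iB^T)\bigr)=(d+1)\tr B-2\tr(B\Sigma).
\]
This is an affine function of $\omega$. As $\tr(Y\Omega)=0$, its slope is
\[
-2\tr(\Omega\Sigma Y)=-\tr(\Omega^2)=\norm{\Omega}^2>0 .
\]
For large $\omega$ the trace is positive, which gives (i).

\emph{(iii) implies (ii).} We first show that $\cV=\cU$ when $d\ge3p+3$. Otherwise there is a nonzero $v\in\cV$ orthogonal to $\cU$. For each $x$ orthogonal to $\cU$, the matrix $vx^T+xv^T$ lies in $T$, so it equals $\Pi D\Pi$ for some diagonal $D$. The diagonal matrices $D$ for which $\Pi D\Pi$ has this form therefore make up a space of dimension at least $d-p$. One of them has at least $d-p$ nonzero entries. On the other hand,
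\[
\operatorname{rank}D\le\operatorname{rank}(\Pi D\Pi)+2p\le2p+2 .
\]
This gives $d\le3p+2$, a contradiction.

Now suppose that (ii) fails. By \eqref{same}, $YZYv=0$ for all $Z\in T^\perp$ and $v\in\cV$. Hence $Y\cV\subset\cV$. Since $\cV=\cU$, we get $\psi\cU\subset\cU$, so (iii) fails.
\end{proof}

\paragraph{An explicit example.} Let $d\ge4$, $p=1$, and
\[
u=e_1+e_2+e_3,\qquad Y=uu^T+\diag(2,1,\dots,1),\qquad J=e_1e_2^T-e_2e_1^T .
\]
The model $A=\omega YJ$, $Q=Y$, $S=Y^{-1}$ has steady state $Y$, with $B=\omega YJ-I$ and $\gamma=2$. For every $\omega$, linearized perturbations decay at rate $2$ under the exact equation and under its Fisher projection.

For $j\ge4$, the tangent vector $H_j=ue_j^T+e_ju^T$ satisfies
\[
BH_j+H_jB^T=\Bigl(\frac\omega3-2\Bigr)H_j+\omega\,(we_j^T+e_jw^T),\qquad w=2e_1-e_2-\frac u3 .
\]
The last matrix has zero diagonal and annihilates $u$, so $\Fro$ discards it. Thus for $\omega>6$ the FA-Riccati equation has at least $d-3$ unstable directions, with a growth rate $\omega/3-2$ that does not depend on $d$.

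\begin{rem}
The Frobenius projection is stable for those time-invariant models that have $B+B^T\prec0$, since $\norm{H}$ then decreases along \eqref{lin}. This covers the Wasserstein flow of \cite{BLB} for a Gaussian target with covariance of FA form, where $B$ is symmetric negative definite.
\end{rem}

\section{Implementation}\label{s:impl}

\subsection{Closed form of the Fisher projection}

The weighting by $\psi^{-1}$ below is familiar from maximum likelihood factor analysis \cite{AR,Jor}. We record the formulas for the velocities of the factors.

\begin{prop}\label{p:formula}
Let $Y=URU^T+\psi$ have nondegenerate FA factors with $\psi\succ0$. Set
\[
W=\psi^{-1}U(U^T\psi^{-1}U)^{-1},\qquad\Phi=\psi^{-1}(I-UW^T).
\]
Then $\Fis(H)=\delta U\,RU^T+U\delta R\,U^T+UR\,\delta U^T+\delta\psi$, where, with $\tilde H=H-\delta\psi$,
\begin{equation}\label{formulas}
\begin{aligned}
\diag(\delta\psi)&=(\Phi^{\circ2})^{-1}\diag(\Phi H\Phi),\\
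\delta U&=\Pi\tilde HWR^{-1},\\
\delta R&=W^T\tilde HU+U^T\tilde HW-W^T\tilde HW .
\end{aligned}
\end{equation}
\end{prop}

\begin{proof}
Let the columns of $\hat U$ be an orthonormal basis of $\psi^{-1/2}\cU$. Then
\begin{equation}\label{Phi}
\Phi=\psi^{-1/2}(I-\hat U\hat U^T)\psi^{-1/2}.
\end{equation}
So $\Phi$ is positive semi-definite with kernel $\cU$. For diagonal $D$ we have $\diag(D)^T\Phi^{\circ2}\diag(D)=\norm{\Phi^{1/2}D\Phi^{1/2}}^2$, so nondegeneracy makes $\Phi^{\circ2}$ invertible.

The first line of \eqref{formulas} says that $Z=\Phi\tilde H\Phi$ has zero diagonal. Also $ZU=0$, so $Z\in T_y^\perp$. Hence
\[
YZY=\psi Z\psi=(I-UW^T)\tilde H(I-WU^T)
\]
lies in the kernel of $\Fis$. Moreover,
\[
H-YZY=\delta\psi+\delta L,\qquad \delta L=UW^T\tilde H+\tilde HWU^T-UW^T\tilde HWU^T\in T_0(\cU).
\]
This matrix is tangent, so it equals $\Fis(H)$. The last two lines of \eqref{formulas} are $\delta U=\Pi\,\delta L\,UR^{-1}$ and $\delta R=U^T\delta L\,U$.
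\end{proof}

\subsection{Computation cost}

Replacing $W$ with $U$ and $\Phi$ with $\Pi$ in \eqref{formulas} gives back the formulas of \cite{BLB}. By \eqref{Phi}, the linear system for $\delta\psi$ is the one solved there, applied to $\hat U$ and $\psi^{-1/2}H\psi^{-1/2}$, with unknown $\psi^{-1}\delta\psi$. The matrix $H$ still enters only through its diagonal and its product with one $d\times p$ matrix. The additional work consists of diagonal scalings, a thin QR factorization and a few thin matrix products. This amounts to $O(dp^2)$ operations, so the cost remains linear in $d$.

\section{Application to Kalman filtering}\label{s:kalman}

We now drop the assumption that the exact solution is stationary and exactly representable.

\subsection{Positive definiteness}

The diagonal term is introduced in \cite{BLB} to keep the covariance invertible. The Frobenius projection does not ensure this.

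\begin{prop}\label{p:blow}
Let $d\ge4$ and $p=1$. There is a time-invariant model, with $A$ a negative multiple of $I$, and there are nondegenerate initial factors with $\psi=I$, such that the FA solution of \eqref{proj} with $\cP=\Fro$ satisfies $\lambda_{\min}(Y(t))\to-\infty$ in finite time. The factors are nondegenerate until that time.
\end{prop}

The proof is in Appendix~\ref{a:blow}. The Frobenius projection reproduces the velocities of the marginal variances $Y_{ii}$. The Fisher projection reproduces those of the conditional variances $1/(Y^{-1})_{ii}$ as well, and this rules out such behavior.

\begin{prop}\label{p:bounds}
Let $y(t)\in\cM^+$ solve \eqref{proj} with $\cP=\Fis$, in either form. Suppose $Q\succeq qI$ and $S\succeq\sigma I$, with $q,\sigma\ge0$. On the interval of existence,
\begin{align*}
\tfrac d{dt}\tr Y&\le2\norm{A}_2\tr Y+\tr Q-\tfrac\sigma d(\tr Y)^2,\\
\tfrac d{dt}\tr Y^{-1}&\le2\norm{A}_2\tr Y^{-1}+\tr S-\tfrac qd(\tr Y^{-1})^2 .
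\end{align*}
Hence $Y$ and $Y^{-1}$ are bounded on bounded subsets of that interval. They are bounded on all of it if the model is bounded and $q,\sigma>0$.
\end{prop}

\begin{proof}
By \eqref{inT}, the residual $\dot Y-F(Y)$ is Fisher orthogonal to $YDY$ and to $D$, for all $D\in\cD$. This means
\[
\tr(D\dot Y)=\tr\bigl(DF(Y)\bigr),\qquad \tr(DY^{-1}\dot YY^{-1})=\tr\bigl(DY^{-1}F(Y)Y^{-1}\bigr).
\]
With $D=I$ we get
\[
\tfrac d{dt}\tr Y=\tr(2AY+Q-YSY),\qquad \tfrac d{dt}\tr Y^{-1}=\tr(-2AY^{-1}+S-Y^{-1}QY^{-1}).
\]
It remains to use $\tr(X^2)\ge(\tr X)^2/d$ for $X=Y$ and $X=Y^{-1}$.
\end{proof}

This is not a global existence statement. The factors can still lose rank, become degenerate, or grow without bound while their sum stays bounded.

\subsection{Error bounds that are uniform in time}

None of this happens when the exact solution is well approximated.

\begin{prop}\label{p:uniform}
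Consider either form. Let $\cK\subset\cM^+$ be compact, and let $m,q>0$. There are constants $\varepsilon_0,\gamma_0,K>0$, depending only on these data, with the following property.

Let a model satisfy $\norm{A},\norm{Q},\norm{S}\le m$ and $Q\succeq qI$ at all times. Let $P$ solve \eqref{ric}, and suppose that some continuous path of factors $x(t)\in\cK$ satisfies
\[
\norm{P(t)-X(t)}\le\varepsilon\le\varepsilon_0\qquad\text{for all }t\ge0 .
\]
Let $y(0)\in\cM^+$ be at distance $\rho\le\varepsilon_0$ from $x(0)$. Then the solution of \eqref{proj} with $\cP=\Fis$ exists for all $t\ge0$, and
\begin{equation}\label{unif}
\norm{Y(t)-P(t)}\le K\bigl(\varepsilon+\rho e^{-\gamma_0t}\bigr).
\end{equation}

This statement is false for every other field of projections on $\cM^+$, even if one requires $Y(0)=P(0)$.
\end{prop}

Distances between factors are measured in $\Sym\times\cD$. Nothing is assumed on the derivative of $P-X$, or on the part of $F$ that the projection discards. The proof is in Appendix~\ref{a:uniform}.

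The loss in estimation accuracy is of second order.

\begin{prop}\label{p:filter}
In Proposition~\ref{p:uniform}, let $\rho\le\varepsilon$. Let $V(t)$ be the true error covariance of the filter with gain $YC^TN^{-1}$, where $V(0)=P(0)$. After decreasing $\varepsilon_0$, there is $K'$, depending only on $\cK,m,q$, such that
\[
P(t)\preceq V(t)\preceq(1+K'\varepsilon^2)P(t)\qquad\text{for all }t\ge0 .
\]
\end{prop}

\begin{proof}
Let $B=A-YS$, $M=Q+YSY$ and $E=Y-P$. Then
\[
\dot V=BV+VB^T+M,\qquad \dot P=BP+PB^T+M-ESE .
\]
By \eqref{unif}, $0\preceq ESE\preceq\theta M$ with $\theta=4K^2m\varepsilon^2/q$, and we may assume $\theta\le1/2$. Both $V-P$ and $P-(1-\theta)V$ solve Lyapunov equations with positive semi-definite forcing and initial value. They are therefore positive semi-definite.
\end{proof}

\section{Conclusion}

We asked which projections let a low-rank plus diagonal approximation inherit the stability of the Riccati equation. At nondegenerate factors, the answer is as follows.
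\begin{enumerate}
\item Only the Fisher projection does so for all periodic models.
\item The PPCA-Riccati equations of \cite{BLB} already use it. They enjoy the guarantees of Propositions~\ref{p:bounds} to~\ref{p:filter}.
\item The FA-Riccati equations of \cite{BLB} do not, and they can fail for time-invariant models. Formulas \eqref{formulas} give the FA form the same guarantees, at a cost that is still linear in $d$.
\end{enumerate}

Two questions remain. We do not know whether time-invariant models suffice in Proposition~\ref{p:unique}(b) for every projection, as they do for the Frobenius one. Also, the constants in Proposition~\ref{p:uniform} come from compactness. It would be useful to know how they depend on $d$ and on the conditioning of the factors.

\appendix

\section{Proof of Proposition~\ref{p:blow}}\label{a:blow}

Let $n=d-3$ and $\kappa=1/(64n)$. Set
\[
v=\frac{e_1-e_2}{\sqrt2},\qquad f_1=\frac{e_1+e_2}{\sqrt2},\qquad f_2=\frac{e_3+\dots+e_d}{\sqrt{d-2}} .
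\]
Let $\Pi_0$ be the orthogonal projector, of rank $n$, onto the complement of these three vectors. The model is
\[
A=-\tfrac\kappa2I,\qquad Q=vv^T+\kappa I,\qquad S=\Pi_0 .
\]

\paragraph{Reduction to four variables.} Write $c=\cos\theta$ and $s=\sin\theta$, and let $u=cf_1+sf_2$ and $w=-sf_1+cf_2$. We look for a solution of the form
\[
L=ruu^T,\qquad\psi=\diag(a,a,b,\dots,b).
\]
For $r>0$ and $0<\theta<\pi/2$ these factors are nondegenerate, as $u$ has no zero entry. We have $Y\Pi_0=b\Pi_0$. So $b$ is an eigenvalue of $Y$, and
\[
F(Y)=\kappa(I-Y)+vv^T-b^2\Pi_0 .
\]
The term $\kappa(I-Y)$ is tangent. To project the rest, set
\[
\mu=1+s^4+\frac{c^4}n,\qquad z=\frac{s^2-c^2b^2}{\mu},\qquad\alpha=1-s^2z,\qquad\beta=-b^2-\frac{c^2z}n,
\]
and $D=\diag(\alpha,\alpha,\beta,\dots,\beta)$. Then $w^TDw=s^2\alpha+c^2\beta=z$, so $\Pi D\Pi=zww^T+\alpha vv^T+\beta\Pi_0$. Therefore
\[
vv^T-b^2\Pi_0=\Pi D\Pi-z\Bigl(ww^T-s^2vv^T-\frac{c^2}n\Pi_0\Bigr).
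\]
The matrix in parentheses has zero diagonal and annihilates $u$, so it lies in $T_y^\perp$. The Frobenius projection of $vv^T-b^2\Pi_0$ is thus the tangent matrix
\[
\Pi D\Pi=D-(c^2\alpha+s^2\beta)uu^T+sc(\alpha-\beta)(wu^T+uw^T).
\]
Since $\dot u=\dot\theta w$, equation \eqref{proj} holds provided
\[
\dot a=\kappa(1-a)+\alpha,\qquad\dot b=\kappa(1-b)+\beta,\qquad\dot r=-\kappa r-(c^2\alpha+s^2\beta),\qquad r\dot\theta=sc(\alpha-\beta).
\]
We start this system at $a=b=1$, $\theta=\pi/4$, $r=r_0$. The factor $sc$ keeps $\theta$ in $(0,\pi/2)$. The solution can be continued as long as $b$ is bounded and $r$ is bounded away from zero.

\paragraph{Blow-up.} We have $\mu\le2$, $c^4/(n\mu)\le1/2$ and $c^4(1+1/n)\le\mu$. These inequalities give
\[
\beta\le-\frac{b^2}2-\frac{s^2c^2}{2n},\qquad c^2\alpha+s^2\beta=c^2-s^2b^2-s^2c^2\Bigl(1+\frac1n\Bigr)z\le1 .
\]
Hence $\dot r\ge-\kappa r-1$. Let $t_1=32n+4$, and take $r_0$ so large that $r\ge8t_1$ up to time $t_1$.

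While $|b|\le1$ we have $|\alpha|,|\beta|\le2$, so $|\dot\theta|\le2/r$ and $|\theta-\pi/4|\le1/4<\pi/12$. Then $s^2c^2\ge3/16$, and
\[
\dot b\le2\kappa-\frac3{32n}=-\frac1{16n}.
\]
So $b$ reaches $-1$ by time $32n$. From then on,
\[
\dot b\le2\kappa b^2-\frac{b^2}2\le-\frac{b^2}4 .
\]
Thus $b\to-\infty$ at some time not exceeding $t_1$. \qed

\section{Proof of Proposition~\ref{p:uniform}}\label{a:uniform}

We write $\cP_z$ for the Fisher projection at $z\in\cM^+$. Fix a compact neighborhood $\cK'$ of $\cK$ in $\cM^+$. The constants in $O(\cdot)$ depend only on $\cK,\cK',m,q$.

For $H\in\Sym$, let $\cP'_z[H]$ be the derivative of $z\mapsto\cP_z$ along the variation of the factors whose sum is $\cP_zH$. Differentiating $\cP_z^2=\cP_z$ gives
\begin{equation}\label{PPP}
\cP_z\,\cP'_z[H]\,\cP_z=0 .
\end{equation}
The sum map is an immersion, so there is $r>0$ with the following property. If $y,z\in\cK'$ are at distance at most $r$ and $\Delta=Y-Z$, then their distance is $O(\norm\Delta)$, and
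\begin{equation}\label{taylor}
\Delta=\cP_z\Delta+O(\norm\Delta^2),\qquad \cP_y=\cP_z+\cP'_z[\Delta]+O(\norm\Delta^2).
\end{equation}

\paragraph{A reference path.} Consider the map $(z,E)\mapsto Z+E$ on the vector bundle $\{(z,E):\cP_zE=0\}$. It is a local diffeomorphism along $E=0$. By compactness, if $\varepsilon_0$ is small, we can write
\[
P(t)=Z(t)+E(t),\qquad\cP_{z(t)}E(t)=0,\qquad E(t)=O(\varepsilon),
\]
with $z(t)$ at distance $O(\varepsilon)$ from $x(t)$. This decomposition is unique in a neighborhood of $(x(t),0)$ of fixed size. As $x$ is continuous and $P$ is $C^1$, the paths $z$ and $E$ are $C^1$.

Differentiating $\cP_zE=0$ gives $\dot Z=\cP_z\dot P+\cP'_z[\dot Z]E$. Since $\dot P=F(P)$ is bounded, so are $\dot Z$ and $\dot z$, and
\begin{equation}\label{Zdot}
\dot Z=\cP_z\dot P+O(\varepsilon).
\end{equation}

\paragraph{The error equation.} Let $\Delta=Y-Z$. We work on the maximal time interval on which $y$ stays within distance $r$ of $z$. Taking $r$ and $\varepsilon_0$ small ensures that both lie in $\cK'$ there. From $Y-P=\Delta-E$ we get
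\[
F(Y)=\dot P+F'(P)\Delta+O(\varepsilon+\norm\Delta^2).
\]
With \eqref{taylor} and \eqref{Zdot}, this yields
\[
\dot\Delta=\cP_zF'(P)\Delta+\cP'_z[\Delta](\dot Z+\dot E)+O(\varepsilon+\norm\Delta^2).
\]
The derivative $\dot E$ need not be small. We remove it by setting
\[
H=\Delta-\cP'_z[\Delta]E=\Delta+O(\varepsilon\norm\Delta).
\]
For small $\varepsilon_0$, the norms of $H$ and $\Delta$ are comparable. As $\dot z$ and $\dot\Delta$ are bounded, the derivative of $\cP'_z[\Delta]E$ is $\cP'_z[\Delta]\dot E+O(\varepsilon)$. Consequently
\[
\dot H=F'(P)H+G+O(\varepsilon+\norm H^2),\qquad G=\cP'_z[\Delta]\dot Z-(\mathrm{Id}-\cP_z)F'(P)\Delta .
\]

We have $G=O(\norm H)$. Since $\dot Z$ is tangent, \eqref{PPP} gives $\cP_zG=0$. The projection is Fisher orthogonal, so $\langle\cP_z\Delta,G\rangle_Z=0$. Replacing $\cP_z\Delta$ with $H$, and $Z$ with $P$, we obtain
\[
\langle H,G\rangle_P=O(\varepsilon\norm H^2+\norm H^3).
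\]

\paragraph{Contraction.} For small $\varepsilon_0$, the matrix $P$ stays in a fixed compact set of positive definite matrices. So the norms $\norm\cdot_P$ are uniformly equivalent to $\norm\cdot$. Since $Q\succeq qI$, the rate $\gamma$ of Lemma~\ref{l:contr} is at least some constant $2\gamma_0>0$. That lemma gives
\[
\frac12\frac d{dt}\norm H_P^2\le-2\gamma_0\norm H_P^2+K_1\norm H_P\bigl(\varepsilon+\norm H_P^2\bigr)
\]
for a constant $K_1$. Decrease $r$ so that $K_1\norm H_P\le\gamma_0$ on the interval considered. Then
\[
\norm{H(t)}_{P(t)}\le e^{-\gamma_0t}\norm{H(0)}_{P(0)}+\frac{K_1\varepsilon}{\gamma_0},\qquad H(0)=O(\rho+\varepsilon).
\]
If $\varepsilon_0$ is small enough, this keeps $y$ within distance $r/2$ of $z$, and inside the compact set $\cK'$. The interval is therefore $[0,\infty)$, and \eqref{unif} follows from $Y-P=\Delta-E$.

\paragraph{Other projections.} Suppose that a field of projections differs from $\Fis$ at some $x\in\cM^+$. Take $\cK=\{x\}$ and a periodic model with steady state $X$, given by Proposition~\ref{p:unique}(b). It satisfies the hypotheses for some $m$ and $q$.

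Let $y(0)$ be at a small distance $\rho$ from $x$, and let $P(0)=Y(0)$. The Fisher distance between $P(t)$ and $X$ is nonincreasing, so we may take $x(t)=x$ and $\varepsilon=O(\rho)$. If \eqref{unif} held, we would have $\norm{Y(t)-X}=O(\rho)$ uniformly in $t$. Divide by $\rho$ and let $\rho\to0$ at fixed $t$, along any tangent direction. This shows that all solutions of \eqref{lin} are bounded, which contradicts the choice of the model. \qed

\end{document}
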